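# Sparse at every step: splitting for regularized optimal transport in near-linear time and memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Douglas–Rachford solver of Lindbäck, Wang and Johansson for regularized optimal transport can be run without forming a dense matrix. After a small random perturbation of the costs, all of its iterates are sparse, with no non-degeneracy assumption. With a small quadratic term added, its dual potentials also move almost along straight lines. These facts let us compute the iterates exactly while reading each cost only $\tilde O(\varepsilon^{-2/3})$ times on average. On $n\times n$ problems, we obtain a feasible $\varepsilon$-optimal plan in $\tilde O(n^2\varepsilon^{-2/3}+s\sqrt n\,\varepsilon^{-4/3})$ time and $\tilde O(s)$ memory. For quadratic and group-lasso regularization, $s$ matches the support that an $\varepsilon$-optimal plan needs in the worst case. Without regularization $s=n$, and the result improves on the $\tilde O(n^2/\varepsilon)$ time of existing linear-memory solvers.

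## 1 Introduction

Optimal transport (OT) owes much of its use in machine learning to the Sinkhorn algorithm [3]. At fixed accuracy, Sinkhorn's running time is nearly proportional to the size of the cost matrix [4]. When costs can be evaluated on demand, it stores only two vectors. Its plans are dense, however, and tasks such as domain adaptation call for other regularizers [22, 23]. This leads to the problem

$$
\mathrm{OPT}=\min_{X\in\Pi}\ \langle C,X\rangle+h(X),\qquad
\Pi=\{X\in\mathbb R_+^{n\times n}:X\mathbf 1=p,\ X^\top\mathbf 1=q\},\tag{1}
$$

where $p,q$ are probability vectors and $h$ is convex.

Lindbäck, Wang and Johansson [1] sought a method that treats many regularizers in one framework and keeps the computational properties of Sinkhorn. Their algorithm, RDROT, applies Douglas–Rachford (DR) splitting to (1) and is very fast on GPUs. Its guarantees still differ from Sinkhorn's in two ways. First, it stores an $n\times n$ matrix, whose sparsity is controlled only after an unspecified number of steps and under a non-degeneracy condition. Second, its $O(1/\varepsilon)$ iteration bound hides a dependence on $n$. As we observe in Section 2.1, a cold start can require $\Omega(\sqrt n)$ steps, so a dense implementation can take $\Omega(n^{2.5})$ time.

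We remove both differences without changing the update rule. We perturb the objective by $O(\varepsilon)$ and prove that the resulting trajectory is sparse and predictable. Most entries can then be skipped at most steps. The total work is near-linear in the size of $C$, and its leading term depends on the accuracy through $\varepsilon^{-2/3}$.

### 1.1 Contributions

- We bound the support of **every** iterate, for every stepsize and every finite convex sparsity promoting regularizer (Theorem 1). With our parameters, the bound is sharp up to logarithms for the two regularizers implemented in [1].
- We prove an $O(1/k)$ rate for the last iterate and a bound on the second differences of the dual potentials at all time scales (Theorems 2 and 3).
- We give a lazy implementation that reproduces the iterates exactly (Theorem 4). It solves (1) within the bounds stated in the abstract (Theorem 5). The output is always correct, and the resource bounds hold with probability at least $1-2^{-n}$.

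### 1.2 Related Work

For unregularized OT with costs in $[0,1]$, the closest guarantees are the following.

| Method | Time | Working memory |
|---|---|---|
| Sinkhorn [5] | $\tilde O(n^2/\varepsilon^2)$ | $O(n)$ |
| Extragradient methods [6, 7, 8] | $\tilde O(n^2/\varepsilon)$ | $O(n)$ in [7, 8] |
| Interior point method [9] | $\tilde O(n^2)$ | $\tilde O(n^2)$ |
| This paper | $\tilde O(n^2/\varepsilon^{2/3}+n^{3/2}/\varepsilon^{4/3})$ | $\tilde O(n)$ |

Interior point methods are faster when quadratic memory is available, and they extend to entrywise separable convex costs [10]. Those results do not cover the group lasso. For that regularizer we know of no earlier near-linear time bound with a leading dependence better than $1/\varepsilon$, whatever the memory.

RDROT extends the unregularized solver of [2]. Eventual identification of the support is proved in [1], and for restarted PDHG with data-dependent bounds in [11]. Skipping negligible entries is an established practical technique, both for Sinkhorn [12] and for group-sparse OT [13]. Our concern is to bound the work that remains in the worst case. Wang [14] shows that Sinkhorn's potentials become piecewise linear as the regularization vanishes. Theorem 3 is a non-asymptotic statement in that spirit for DR splitting. Residual rates of order $1/k$ for DR splitting are known under a restriction on the stepsize [15], which our stepsizes do not meet.

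Several ingredients are borrowed. Using memoryless random shifts to make near-ties rare is familiar from [17], and our uniform version uses the usual Vapnik–Chervonenkis counting argument. Maintaining inequalities along predicted trajectories is the idea behind kinetic data structures [16]. The final rounding is a sparse variant of [4]. The exponent $2/3$ also arises in ball-oracle acceleration [18], although we use no acceleration.

### Notation

$\|\cdot\|$ is the Frobenius norm, $\operatorname{nnz}$ counts nonzero entries, and $e=(i,j)$ denotes an entry. A *node* is a row or a column, so each entry has two nodes as endpoints. We write $P$ for the orthogonal projection onto

$$\mathcal A=\{u\mathbf 1^\top+\mathbf 1v^\top:u,v\in\mathbb R^n\}.$$

A matrix $U\in\mathcal A$ is stored through its *potentials* $(u,v)$, normalized by $\mathbf 1^\top v=0$. Then $\|U\|^2=n(\|u\|^2+\|v\|^2)$. Time counts exact arithmetic operations, and $\tilde O$ hides powers of $\log(n/\varepsilon)$.

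## 2 Regularized Optimal Transport

We use the class of regularizers introduced in [1].

**Definition 1.** A function $h$ is *sparsity promoting* if replacing any set of entries of $X$ by zeros never increases $h(X)$.

**Assumption 1.**

(a) We have $n\ge2$, $0\le C_e\le1$ and $p_i,q_j\le2/n$. Any entry of $C$ can be read or computed in $\tilde O(1)$ time. The input does not count as working memory.

(b) The function $h:\mathbb R^{n\times n}\to\mathbb R$ is convex and sparsity promoting. Its subgradients at points of $\Pi$ have entries in $[-1,1]$.

(c) For $X\ge0$ and $\rho>0$, $\operatorname{prox}_{\rho h}(X)$ can be computed in $\tilde O(n+\operatorname{nnz}X)$ time and memory.

This assumption is in force throughout. The condition on the marginals covers empirical measures, and Corollary 2 removes it when $h=0$. The bounds on $C$ and $\partial h$ fix the scale of the objective.

Some regularizers reward dense plans. The next quantity measures this tendency.

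**Definition 2.** For $\sigma>0$, let $\nu(\sigma)$ be a known upper bound on the number of entries exceeding $\sigma$ in any subgradient of $h$ at any $X\ge0$ with $\sum_eX_e\le3$.

The following choices are valid.

- For $h=0$, take $\nu=0$. A weighted $\ell_1$ term can be absorbed into $C$.
- For $h=\frac\gamma2\|X\|^2$, take $\nu=3\gamma/\sigma$. Assumption 1(b) holds if $\gamma\le n/2$.
- For $h=\lambda\sum_{g\in\mathcal G}\|X_g\|$ with disjoint groups, take $\nu=|\mathcal G|\lambda^2/\sigma^2$. Assumption 1(b) holds if $\lambda\le1$.
- For any $h$ that is $\beta$-Lipschitz in the Frobenius norm, take $\nu=\beta^2/\sigma^2$.

### 2.1 Douglas–Rachford splitting for OT

Fix a cost $\tilde C\ge0$ and a number $\alpha\ge0$, and let

$$f(X)=\langle\tilde C,X\rangle+h(X)+\tfrac\alpha2\|X\|^2+\iota_{\mathbb R_+^{n\times n}}(X).$$

The marginal constraints read $PX=B$, where $B=P(pq^\top)$ satisfies

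$$\|B\|^2=\frac{\|p\|^2+\|q\|^2}{n}-\frac1{n^2}\le\frac4{n^2}.$$

RDROT is DR splitting applied to $f$ and this affine constraint:

$$X_k=\operatorname{prox}_{\rho f}(Y_{k-1}),\qquad
Y_k=Y_{k-1}+(I-P)(2X_k-Y_{k-1})+B-X_k.$$

Let $S_k=(Y_{k-1}-X_k)/\rho\in\partial f(X_k)$, and define

$$
\begin{gathered}
R_k=PX_k-B,\qquad W_k=PS_k,\qquad U_k=W_k-R_k/\rho,\\
\Delta_k=\rho(W_k-S_k),\qquad r_k^2=\|R_k\|^2+\|\Delta_k\|^2.
\end{gathered}
$$

The matrices $R_k,W_k,U_k$ lie in $\mathcal A$ and take $O(n)$ memory.

**Lemma 1.** For $k\ge1$ and $\rho'=\rho/(1+\rho\alpha)$,

$$
X_{k+1}=\operatorname{prox}_{\rho'h}\!\left(\frac{[X_k+\rho(U_k-\tilde C)]_+}{1+\rho\alpha}\right),\qquad
W_{k+1}=W_k-\frac{R_{k+1}}\rho.\tag{2}
$$

Moreover, $\Delta_{k+1}=(I-P)(X_{k+1}-X_k)$, and

$$
\|X_{k+1}-X_k\|\le r_k,\qquad r_{k+1}^2\le r_k^2-2\rho\alpha\|X_{k+1}-X_k\|^2.\tag{3}
$$

A *run* is the infinite sequence generated with a constant stepsize from any pair $(X_1,S_1)$ with $S_1\in\partial f(X_1)$. Since $0$ minimizes $f$, we may use the *cold start* $X_1=S_1=0$, for which $r_1=\|B\|\le2/n$.

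To change the stepsize, we start a new run from the current pair. Lowering $\rho$ cannot increase $r$. The matrix $S_k$ is never stored, because (2) uses only $X_k$ and $W_k$.

Lemma 1 shows why the savings must come from cheaper steps. From a cold start, with any non-increasing stepsizes, each step moves $X$ by at most $2/n$. Take $h=0$, uniform marginals, and cost $0$ on the diagonal and $1$ elsewhere. Putting mass $1/2$ on the diagonal requires $\|X\|\ge1/(2\sqrt n)$, and hence at least $\sqrt n/4$ steps.

## 3 Sparse DR-splitting for regularized OT

Ties can make the iterates dense. If $\tilde C=0$, $h=0$ and the marginals are uniform, every cold-started iterate is a multiple of $\mathbf 1\mathbf 1^\top$. We break ties at a scale $\sigma>0$ by setting

$$
\tilde C_e=C_e+\sigma(L-Z_e),\qquad L=\lceil2\log_2n\rceil,\tag{4}
$$

where $Z_e\in\{0,\dots,L\}$ and $\Pr(Z_e\ge z)=2^{-z}$ for $0\le z\le L$.

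These variables need not be stored. Let $t=O(n\log n)$ be the smallest even integer with

$$t\ge2n\log_2\big(n^2(L+1)+1\big)+n+3.$$

Label the entries by distinct elements of $\mathbb F_{2^L}$, and draw a uniformly random polynomial of degree less than $t$ over this field. Let $Z_e$ be the number of leading zero bits of its value at $e$. The $Z_e$ are then $t$-wise independent.

A *scan* of a node evaluates its $n$ entries of $\tilde C$. By fast multipoint evaluation [20, Chapter 10], a scan takes $\tilde O(n)$ time and memory.

For $U\in\mathcal A$ and an integer $j$, put

$$m_j(U)=\#\{e:U_e-\tilde C_e\ge j\sigma\}.$$

**Lemma 2.** With probability at least $1-2^{-n}$,

$$m_j(U)+6t\le6\big(m_{j+1}(U)+6t\big)\quad\text{for all }U\in\mathcal A,\ j\in\mathbb Z.\tag{5}$$

Thus potentials that make many dual constraints nearly tight must also violate many of them by a definite margin. The statement is uniform in $U$, so it applies to iterates that depend on the perturbation.

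**Theorem 1 (Every iterate is sparse).** Suppose that (5) holds. For every $\alpha\ge0$, every $\rho>0$, every run with $r_1\le2/n$, and every $k\ge1$,

$$
\max\{\operatorname{nnz}X_{k+1},\ m_{-2}(U_k)\}
\le6^7\left(6t+\nu(\sigma)+\frac{3\alpha}\sigma+\frac{r_k^2}{\rho^2\sigma^2}\right).
$$

For example, take $h=0$, $\alpha=0$ and the stepsize $\rho=1/n$ recommended in [1, 2]. Then every iterate has $O(n\log n+\sigma^{-2})$ nonzero entries.

For accuracy $\varepsilon$, our parameters will make the bound $\tilde O(n+\nu(\varepsilon/L))$. For both regularizers studied in [1], no algorithm can promise a substantially sparser output. To see this, take $C=0$ and uniform marginals.

**Quadratic Regularization.** Our bound is $\tilde O(n+\gamma/\varepsilon)$. Every plan has $h(X)\ge\gamma/(2\operatorname{nnz}X)$, and $\mathrm{OPT}=\gamma/(2n^2)$. If $\varepsilon\ge\mathrm{OPT}$, an $\varepsilon$-optimal plan therefore has at least $\gamma/(4\varepsilon)$ nonzero entries.

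**Group Lasso Regularization.** Our bound is $\tilde O(n+|\mathcal G|\lambda^2/\varepsilon^2)$, and in domain adaptation $|\mathcal G|$ is $n$ times the number of labels. When the groups are the columns, the Cauchy–Schwarz and Jensen inequalities give $h(X)\ge\lambda\sqrt{n/\operatorname{nnz}X}$, and $\mathrm{OPT}=\lambda/\sqrt n$. If $\varepsilon\ge\mathrm{OPT}$, an $\varepsilon$-optimal plan has at least $n\lambda^2/(4\varepsilon^2)$ nonzero entries.

### 3.1 Rate of convergence

From now on $\alpha>0$. Let $X^\star$ minimize $f$ over $\Pi$, and fix $W^\star\in\mathcal A\cap\partial f(X^\star)$. Appendix A.6 constructs such a $W^\star$. For a given run, write

$$\kappa=\frac1{\rho\alpha},\qquad d=\|W_1-W^\star\|.$$

Averaging would merge the supports of many iterates, so we need a rate for the last iterate.

**Theorem 2 (Last iterate).** For every run and every $k\ge1$:

(i) $\|W_k-W^\star\|\le d+\kappa r_1/(2\rho)$;

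(ii) $k\,r_k\le3\rho d+(4\kappa+3)r_1$;

(iii) $f(X_k)-f(X^\star)\le\|W_k\|r_k+\kappa r_k^2/(2\rho)$.

Sparsity alone does not make a step cheap, since we must still find the entries that are about to become positive. The next result lets us anticipate them. For a sequence $z$, write $D_Tz_k=z_{k+T}-2z_k+z_{k-T}$.

**Theorem 3 (The potentials are nearly piecewise linear).** For every run and all integers $a,T\ge1$,

$$
\frac1T\sum_{k\ge a+T}\|D_TW_k\|^2\le\frac{8(T+\kappa)^2r_a^2}{\rho^2}.
$$

The speed limit $\|W_{k+1}-W_k\|\le r_a/\rho$ allows a single second difference to be of order $Tr_a/\rho$. For $T\ge\kappa$, the theorem says that all later windows of length $T$ together contribute only a constant multiple of this in squared norm.

### 3.2 Lazy implementation

By (2), a step needs only the support of $X_k$ and the entries with $(U_k)_e>\tilde C_e$. We maintain a short list containing these entries. The parameters are an integer $M\ge8$ and a sparsity bound $s\ge1$.

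**Blocks.** A *block* is a singleton $\{k\}$ with $k\ge1$, or an integer interval $[jT,(j+1)T)$ with $T$ a power of two and $j\ge M$. The two halves of a non-singleton block are blocks, and it is their *parent*. A block without a parent is a *top block*. There are at most $2M$ top blocks of each length.

**Predictions.** On a block $I=[a,a+T)$ we predict

$$\hat U_k=U_a+\frac{k-a}T(U_a-U_{a-T}),\qquad k\in I.$$

For a singleton this means $\hat U_a=U_a$. A node *strays* in $I$ at time $k$ if its potentials in $U_k$ and $\hat U_k$ differ by more than $\sigma/2$.

Each open block $I$ holds a list of entries and an initially empty set $Q_I$ of nodes, which it passes on to shorter blocks. Step $k$ has three parts.

1. **Check predictions.** If a node strays for the first time in an open block $I$, add it to $Q_J$ for all open blocks $J\subseteq I$.

2. **Open the blocks that start at $k$, longest first.** For each such block $I$:
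   - Let $N_I$ be the current set $Q$ of its parent, or the set of all rows if $I$ is a top block.
   - Call $e$ a *candidate* if it has an endpoint in $N_I$ and $(\hat U_l)_e>\tilde C_e-\sigma$ at the first or last time $l$ of $I$.
   - If $|I|\ge2$, then while more than $4s$ candidates have no endpoint in $Q_I$, add to $Q_I$ a node that meets the most of them.
   - Store the candidates with no endpoint in $Q_I$, together with their costs.

3. **Update.** Apply (2) on the support of $X_k$ and the entries stored by open blocks. Keep the costs on the new support. Close the blocks that end at $k$.

**Theorem 4 (Lazy steps).** This procedure computes the iterates $X_2,\dots,X_K$ of a run exactly. Suppose that $s$ bounds $\operatorname{nnz}X_k$ and $m_{-2}(U_k)$ for all $k\ge1$, and put

$$\Theta=\frac dM+\frac{(\kappa+1)r_1}\rho.$$

Up to powers of $\log(nK)$, the procedure uses $O(n+s)$ memory, performs

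$$O\!\left(nM+\frac{\Theta^2}{n\sigma^2}\right)$$

scans at $O(n)$ time each, and spends $O(n+s)$ further time per step.

We will have $\Theta=O(n/M)$. The average node is then scanned about $M+1/(M\sigma)^2$ times, which is smallest for $M$ of order $\sigma^{-2/3}$.

### 3.3 Total complexity

Fix $\varepsilon\in(0,1/2]$, and set

$$
\begin{gathered}
\sigma=\varepsilon/L,\qquad\alpha=\varepsilon n,\qquad\nu=\nu(\sigma),\\
M=\lceil8\varepsilon^{-2/3}\rceil,\qquad s=6^7(6t+\nu+3nL+4nL^2).
\end{gathered}
$$

**Stepsize selection.** For $j=0,\dots,\lceil\log_8(1/\varepsilon)\rceil-1$, compute $K_j$ iterates of a run with stepsize $\rho_j$, where

$$\rho_j=\frac{4^{-j}}{\varepsilon n^{3/2}},\qquad K_j=\left\lceil\frac{164\cdot2^j\sqrt n}\varepsilon\right\rceil.$$

**Initialization.** The first run is cold-started. Each later run starts from the last iterate of the previous one, with a fresh set of blocks.

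**Rounding.** Scale down the rows of the last iterate whose sums exceed $p$, and then the columns whose sums exceed $q$. Fill the remaining deficits by the northwest-corner rule, which adds fewer than $2n$ entries. Call the result $\hat X$.

**Theorem 5 (Main result).** For every outcome of the perturbation,

$$\hat X\in\Pi,\qquad\langle C,\hat X\rangle+h(\hat X)\le\mathrm{OPT}+44\varepsilon.$$

With probability at least $1-2^{-n}$, the algorithm uses $\tilde O(n+\nu)$ memory, makes $\tilde O(n^2\varepsilon^{-2/3})$ reads of entries of $C$, and runs in time

$$\tilde O\!\left(\frac{n^2}{\varepsilon^{2/3}}+\frac{(n+\nu)\sqrt n}{\varepsilon^{4/3}}\right).$$

Replacing $\varepsilon$ by $\varepsilon/44$ gives accuracy $\varepsilon$. When $\nu=\tilde O(n)$ and $\varepsilon\ge n^{-3/4}$, the time is $\tilde O(n^2/\varepsilon^{2/3})$.

The constant stepsize of [1] also gives a near-linear bound.

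**Corollary 1.** Let $\varepsilon\ge n^{-1/2}$. A single cold-started run with $\rho=1/n$ and $K=\lceil18n/\varepsilon\rceil$ has the accuracy, memory and read bounds of Theorem 5. With the same probability, its running time is $\tilde O(n(n+\nu)/\varepsilon)$.

**Corollary 2.** Let $h=0$, and let $p,q$ be arbitrary probability vectors of length at most $n$. A feasible $\varepsilon$-optimal plan can be found in $\tilde O(n^2\varepsilon^{-2/3}+n^{3/2}\varepsilon^{-4/3})$ time and $\tilde O(n)$ memory, with probability at least $1-2^{-n}$.

## 4 Conclusions

A small perturbation makes the entire trajectory of RDROT sparse, and its potentials are regular enough to predict where the support can change. The method therefore runs in near-linear time and memory for the regularizers that motivated it. Its leading term is smaller than that of existing first-order OT solvers.

The results are asymptotic, the constants are not optimized, and we have not run experiments. The algorithm needs random access to rows and columns, so its read bound is not a bound on sequential passes. It also takes at least $\sqrt n$ sequential steps. Extended-valued regularizers are not covered, nor are strongly non-uniform marginals when $h\ne0$. We do not claim that the exponent $2/3$ is optimal.

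## A Theoretical results

### A.1 Proof of Lemma 1

Substituting $Y_{k-1}=X_k+\rho S_k$ in the DR update gives

$$Y_k=(I-P)X_k+B+\rho PS_k=X_k+\rho U_k.\tag{6}$$

For closed convex sparsity promoting $h$, Lemma 3.1 of [1] states that the proximal map of $\rho'h+\iota_{\mathbb R_+^{n\times n}}$ is $\operatorname{prox}_{\rho'h}([\,\cdot\,]_+)$. Completing the square in $\operatorname{prox}_{\rho f}(Y_k)$ gives the first formula in (2).

We also have $Y_k=X_{k+1}+\rho S_{k+1}$. Comparing with (6) and applying $P$ gives the second formula in (2). Applying $I-P$ gives the formula for $\Delta_{k+1}$.

Put $\delta X=X_{k+1}-X_k$ and $\delta S=S_{k+1}-S_k$. Then

$$\delta X+\rho\,\delta S=Y_k-Y_{k-1}=\Delta_k-R_k,$$

and $\Delta_k$ is orthogonal to $R_k$. Since $\langle\delta X,\delta S\rangle\ge\alpha\|\delta X\|^2$, it follows that

$$r_k^2\ge\|\delta X\|^2+\rho^2\|\delta S\|^2+2\rho\alpha\|\delta X\|^2.$$

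By (6), $Y_{k+1}-Y_k=(I-P)\delta X+\rho P\delta S$, so $r_{k+1}^2\le\|\delta X\|^2+\rho^2\|\delta S\|^2$. Together these prove (3). ∎

### A.2 Proof of Lemma 2

We use the following inequality [19, Lemma 2.3]. Let $t\ge4$ be even, and let $V$ be a sum of $t$-wise independent $[0,1]$-valued variables, with $\mathbb EV=\mu$. Then, for $A>0$,

$$\Pr(|V-\mu|\ge A)\le8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.$$

For $A=\mu/2+4t$, the right side is at most $8\cdot2^{-t}$.

The random variable $m_0(U)$ depends on $U$ only through which of the inequalities

$$U_e\ge C_e+\sigma z,\qquad z=0,\dots,L,$$

are satisfied. These define $n^2(L+1)$ closed half-spaces in a space of dimension less than $2n$.

An arrangement of $N$ hyperplanes in dimension $D$ has at most $\sum_{i\le D}\binom Ni\le(N+1)^D$ cells [21, Section 6.1]. After enlarging the half-spaces slightly, every membership pattern that occurs is attained on a cell. Hence there are at most $(n^2(L+1)+1)^{2n}$ patterns.

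By a union bound and the choice of $t$, with probability at least $1-2^{-n}$,

$$|m_0(U)-\mathbb Em_0(U)|\le\tfrac12\mathbb Em_0(U)+4t\quad\text{for all }U\in\mathcal A.$$

The same holds for every $m_j$, because $m_j(U)=m_0(U-j\sigma\mathbf 1\mathbf 1^\top)$.

For every integer $z$, we have $\Pr(Z_e\ge z)\le2\Pr(Z_e\ge z+1)+2^{-L}$. Summing over the entries gives $\mathbb Em_j(U)\le2\mathbb Em_{j+1}(U)+1$. On the event above, $\mathbb Em_{j+1}(U)\le2m_{j+1}(U)+8t$, and so

$$m_j(U)\le3\mathbb Em_{j+1}(U)+\tfrac32+4t\le6m_{j+1}(U)+29t.$$

This implies (5). ∎

### A.3 Proof of Theorem 1

By (3), $r_{k+1}\le2/n$. Therefore

$$\sum_e(X_{k+1})_e=1+\langle\mathbf 1\mathbf 1^\top,R_{k+1}\rangle\le3.$$

By (6), $S_{k+1}=U_k-(X_{k+1}-X_k)/\rho$. Since $S_{k+1}\in\partial f(X_{k+1})$ and $h$ is finite,

$$U_k-\tilde C=G+\alpha X_{k+1}-\Lambda+\frac{X_{k+1}-X_k}\rho,\tag{7}$$

where $G\in\partial h(X_{k+1})$ and $\Lambda\ge0$ vanishes on the support of $X_{k+1}$.

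Let $E$ be the set of entries where $|X_{k+1}-X_k|$ exceeds $\rho\sigma$. By (3), $|E|\le r_k^2/(\rho\sigma)^2$.

If $e\notin E$, $G_e\le\sigma$ and $\alpha(X_{k+1})_e\le\sigma$, then entry $e$ of (7) is at most $3\sigma$. Thus

$$m_4(U_k)\le|E|+\nu(\sigma)+3\alpha/\sigma.$$

Six applications of (5) give

$$m_{-2}(U_k)\le6^6\big(6t+|E|+\nu(\sigma)+3\alpha/\sigma\big).$$

Now suppose $(X_{k+1})_e>0$, and let $X'$ be $X_{k+1}$ with this entry set to zero. Definition 1 and the subgradient inequality give

$$h(X_{k+1})\ge h(X')\ge h(X_{k+1})-G_e(X_{k+1})_e,$$

so $G_e\ge0$. If also $e\notin E$, then entry $e$ of (7) is at least $-\sigma$. Hence $\operatorname{nnz}X_{k+1}\le|E|+m_{-2}(U_k)$, and the theorem follows. ∎

### A.4 Proof of Theorems 2 and 3

Lemma 1 shows that $r_k$ is non-increasing and that

$$\|\Delta_i\|^2\le\tfrac\kappa2(r_{i-1}^2-r_i^2),\qquad i\ge2.\tag{8}$$

Since $\rho W_{j-1}=\rho W_j+R_j$, for $j\ge2$ and any matrix $V$ we have

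$$\rho^2\|W_{j-1}-V\|^2-\rho^2\|W_j-V\|^2=\|R_j\|^2+2\rho\langle W_j-V,R_j\rangle.\tag{9}$$

Finally, $f$ is $\alpha$-strongly convex and $S_b=W_b-\Delta_b/\rho\in\partial f(X_b)$. Absorbing the term with $\Delta_b$ into the quadratic term gives, for every $X$,

$$f(X)\ge f(X_b)+\langle W_b,X-X_b\rangle-\frac\kappa{2\rho}\|\Delta_b\|^2.\tag{10}$$

Both theorems rest on a lower bound for the distance between two dual iterates.

**Lemma 3.** For $1\le a<b$,

$$
\rho^2\|W_b-W_a\|^2\ge\sum_{i=a+1}^b\big(2(i-a)-1\big)r_i^2-4\sum_{i=a+1}^b(i-a)\|\Delta_i\|^2-(b-a)\kappa\|\Delta_b\|^2.
$$

*Proof.* Let $\ell_k=\langle W_k,R_k\rangle-f(X_k)$. Taking $X=X_j$ in (10) gives

$$2\rho\langle W_j-W_b,R_j\rangle\ge2\rho(\ell_j-\ell_b)-\kappa\|\Delta_b\|^2.\tag{11}$$

For $i\ge2$, the subgradient inequality at $X_{i-1}$ reads

$$f(X_i)-f(X_{i-1})\ge\langle W_{i-1},R_i-R_{i-1}\rangle-\langle\Delta_{i-1},\Delta_i\rangle/\rho.$$

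Using $W_{i-1}-W_i=R_i/\rho$, this becomes

$$\rho(\ell_{i-1}-\ell_i)\ge\|R_i\|^2-\langle\Delta_{i-1},\Delta_i\rangle.\tag{12}$$

Sum (9) with $V=W_b$ over $j=a+1,\dots,b$. Apply (11), and then bound each $\ell_j-\ell_b$ by summing (12). The result is

$$
\begin{aligned}
\rho^2\|W_b-W_a\|^2\ge{}&\sum_{i=a+1}^b\big(2(i-a)-1\big)\|R_i\|^2\\
&-2\sum_{i=a+2}^b(i-a-1)\langle\Delta_{i-1},\Delta_i\rangle-(b-a)\kappa\|\Delta_b\|^2.
\end{aligned}
$$

Substitute $\|R_i\|^2=r_i^2-\|\Delta_i\|^2$ and use $2\langle\Delta_{i-1},\Delta_i\rangle\le\|\Delta_{i-1}\|^2+\|\Delta_i\|^2$. In the two sums, $\|\Delta_i\|^2$ is then subtracted with total weight at most

$$\big(2(i-a)-1\big)+(i-a-1)+(i-a)\le4(i-a).\qquad∎$$

*Proof of Theorem 2.* Strong monotonicity gives

$$\alpha\|X_j-X^\star\|^2\le\langle W_j-W^\star,R_j\rangle-\langle\Delta_j,X_j-X^\star\rangle/\rho.$$

Hence $2\rho\langle W_j-W^\star,R_j\rangle\ge-\frac\kappa2\|\Delta_j\|^2$. Summing (9) with $V=W^\star$ and using (8), we get

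$$\rho^2\|W_k-W^\star\|^2\le\rho^2d^2+\kappa^2r_1^2/4.$$

This proves (i), and it shows that $\rho\|W_k-W_1\|\le2\rho d+\kappa r_1/2$.

Part (ii) is immediate for $k=1$. For $k\ge2$, (8) and summation by parts give

$$4\sum_{i=2}^k(i-1)\|\Delta_i\|^2\le2\kappa\sum_{i=1}^{k-1}r_i^2-2\kappa(k-1)r_k^2.$$

Since $\|\Delta_k\|\le r_k$, Lemma 3 with $a=1$ and $b=k$ yields

$$\sum_{i=2}^k(2i-3)r_i^2\le(2\rho d+\kappa r_1/2)^2+2\kappa\sum_{i=1}^{k-1}r_i^2.$$

In the last sum, the terms with $i\ge2\kappa+2$ contribute at most half of the left side. The others contribute at most $2\kappa(2\kappa+2)r_1^2\le(2\kappa+1)^2r_1^2$. The left side is at least $(k-1)^2r_k^2$, so

$$(k-1)r_k\le\sqrt2\,\big(2\rho d+(\tfrac52\kappa+1)r_1\big).$$

Adding $r_k\le r_1$ proves (ii). Part (iii) is (10) with $X=X^\star$ and $b=k$. ∎

*Proof of Theorem 3.* Let $k\ge a+T$. By (2), both $\|W_k-W_{k-T}\|$ and $\|W_{k+T}-W_k\|$ are at most $Tr_{k-T}/\rho$. Lemma 3 and (8) give

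$$
\rho^2\|W_{k+T}-W_{k-T}\|^2\ge4T^2r_{k+T}^2-4T\kappa(r_{k-T}^2-r_{k+T}^2)-T\kappa^2(r_{k+T-1}^2-r_{k+T}^2).
$$

By the parallelogram law,

$$\|D_TW_k\|^2=2\|W_k-W_{k-T}\|^2+2\|W_{k+T}-W_k\|^2-\|W_{k+T}-W_{k-T}\|^2.$$

Therefore

$$\rho^2\|D_TW_k\|^2\le4T(T+\kappa)(r_{k-T}^2-r_{k+T}^2)+T\kappa^2(r_{k+T-1}^2-r_{k+T}^2).$$

Over $k\ge a+T$, the first difference sums to at most $2Tr_a^2$ and the second to at most $r_a^2$. The total is at most $8T(T+\kappa)^2r_a^2$. ∎

### A.5 Proof of Theorem 4

**Exactness.** Let $I_0\supset\dots\supset I_c=\{k\}$ be the blocks open during the update at step $k$. Suppose that $(U_k)_e>\tilde C_e$ but none of them stores $e$. We show by induction that $e$ has an endpoint in each $Q_{I_l}$. This is a contradiction, because $Q_{\{k\}}$ is empty.

If $l=0$, then $e$ has an endpoint in $N_{I_0}$. If $l>0$, it has an endpoint in $Q_{I_{l-1}}$ by induction. If that node entered $Q_{I_{l-1}}$ after $I_l$ was opened, it entered $Q_{I_l}$ at the same time, and we are done. Otherwise it belongs to $N_{I_l}$.

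It remains to treat the case where $e$ has an endpoint in $N_{I_l}$. If either endpoint strays in $I_l$ at time $k$, that endpoint has been added to $Q_{I_l}$. If neither does, then $(\hat U_k)_e>\tilde C_e-\sigma$. The prediction is affine in time, so $e$ was a candidate. As it was not stored, it has an endpoint in $Q_{I_l}$. This completes the induction.

The update therefore sees every positive entry of $X_k+\rho(U_k-\tilde C)$, and it agrees with (2).

**Counting strays.** Let $H=1+\lceil\log_2K\rceil$, which bounds the number of block lengths in use. Let $b_I$ be the number of nodes that stray at some time in $I$. If $I$ extends beyond $K$, define $b_I$ using the continuation of the run. We claim that, summing over the opened blocks,

$$\sum_Ib_I=O\!\left(\frac{H^3\Theta^2}{n\sigma^2}\right).\tag{13}$$

Let $\tau\ge1$ be an integer and $a_0=(M-3)\tau\ge M\tau/2$. Theorem 2(ii) and $r_{a_0}\le r_1$ give $(\tau+\kappa)r_{a_0}/\rho\le6\Theta$. Since $U_l=2W_l-W_{l-1}$ for $l\ge2$, Theorem 3 implies

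$$\frac1\tau\sum_{l>(M-2)\tau}\|D_\tau U_l\|^2=O(\Theta^2).\tag{14}$$

To control individual predictions, define the moving averages

$$A_\tau z_k=\frac1{\tau^2}\sum_{|i|<\tau}(\tau-|i|)z_{k+i}.$$

Their weights sum to one and are at most $1/\tau$. The generating function of $A_\tau$ is $\tau^{-2}(x^\tau-2+x^{-\tau})/(x-2+x^{-1})$, from which

$$A_1=\mathrm{id},\qquad D_1A_\tau=\tau^{-2}D_\tau,\qquad A_{2\tau}=A_\tau+\tfrac14A_\tau D_\tau.$$

Fix a block $I=[a,a+T)$ with $T\ge2$, and let $z$ be the potential sequence of one node. With $\tau$ ranging over powers of two,

$$z=A_Tz-\tfrac14\sum_{\tau<T}A_\tau D_\tau z.$$

At time $a+i\in I$, the prediction error is the linear functional

$$\mathcal E(z)=z_{a+i}-(1+i/T)z_a+(i/T)z_{a-T}.$$

Put $\omega_\tau^2=\tau^{-1}\sum_{|l-a|<2T}(D_\tau z_l)^2$. We bound $\mathcal E$ on each part of the decomposition.

The value $\mathcal E(A_Tz)$ is $i$ times the difference between two averages of increments of $A_Tz$. Hence

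$$|\mathcal E(A_Tz)|\le T\sum_{|l-a|<T}|D_1A_Tz_l|=\frac1T\sum_{|l-a|<T}|D_Tz_l|\le\sqrt2\,\omega_T.$$

For $\tau<T$, Jensen's inequality gives $|A_\tau D_\tau z_l|\le\omega_\tau$ whenever $|l-a|\le T$. The absolute values of the coefficients of $\mathcal E$ sum to at most $4$, so $|\mathcal E(\frac14A_\tau D_\tau z)|\le\omega_\tau$.

By Cauchy–Schwarz, $\mathcal E(z)^2\le2H\sum_{\tau\le T}\omega_\tau^2$. A straying node has $|\mathcal E(z)|>\sigma/2$ for some $i$. Summing over the nodes gives

$$b_I\le\frac{8H}{n\sigma^2}\sum_{\tau\le T}\frac1\tau\sum_{|l-a|<2T}\|D_\tau U_l\|^2.$$

Every index here satisfies $l>(M-2)T\ge(M-2)\tau$, and each $l$ occurs for at most four blocks of each length. Summing over the blocks and applying (14) proves (13).

**Counting scans.** If neither endpoint of a candidate ever strays in $I$, then the candidate is counted by $m_{-2}(U_l)$ at the first or last time $l$ of $I$. There are at most $2s$ such candidates.

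While more than $4s$ candidates remain uncovered, at least half of them therefore meet one of the $b_I$ straying nodes. Each greedy choice then covers at least a fraction $1/(2b_I)$ of the remainder. Starting from at most $n^2$ candidates, there are at most $4b_I\ln n$ greedy choices.

A first stray adds a node to at most $H$ sets. The final sizes of the sets $Q_I$ thus satisfy

$$\sum_I|Q_I|\le(4\ln n+H)\sum_Ib_I.$$

To open $I$, scan $N_I$ once to count the candidates at each node. After each greedy choice, scan the chosen node to update these counts, and find the next maximum in $O(n)$ time. Finally, scan $N_I$ again to store the uncovered candidates. The full candidate set is never stored.

There are at most $2MH$ top blocks, and each block has at most two children. The total number of scans is therefore at most

$$4nMH+5\sum_I|Q_I|,$$

and (13) gives the stated bound.

**Memory and remaining work.** At most $H$ blocks are open at once. Each holds $O(n)$ numbers and at most $4s$ entries. For a singleton, this holds because its prediction is exact. The predictions require $U$ only at the last two multiples of each power of two. Checking them, merging the lists, applying the proximal map and computing the marginals take $O(n+s)$ time per step, up to logarithms. ∎

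### A.6 Proof of Theorem 5 and its corollaries

**Bias.** On $\Pi$ we have $X_e\le2/n$, and hence $\|X\|^2\le2/n$. Also $0\le\tilde C-C\le\varepsilon$. Therefore

$$f(X^\star)\le\mathrm{OPT}+2\varepsilon.\tag{15}$$

**A bounded dual solution.** For some $G\in\partial h(X^\star)$, the plan $X^\star$ minimizes $\langle\hat C,X\rangle$ over $\Pi$, where $\hat C=\tilde C+G+\alpha X^\star$. Linear programming duality gives $W^\star\in\mathcal A$ with $W^\star\le\hat C$ and equality on the support of $X^\star$. Thus $W^\star\in\partial f(X^\star)$.

Raise the row potentials, and then the column potentials, as far as feasibility permits. This preserves all equalities and leaves an equality in every row and every column.

With our parameters, the entries of $\hat C$ lie in $[-1,5]$. If equality holds at $(i,j')$ and $(i',j)$, then

$$5\ge W^\star_{ij}=W^\star_{ij'}+W^\star_{i'j}-W^\star_{i'j'}\ge-7.$$

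Hence $\|W^\star\|\le7n$.

**The runs.** Every run index satisfies $2^j\le\varepsilon^{-1/3}$, and run $j$ has $\kappa=4^j\sqrt n\ge1$. We prove by induction that it starts with

$$r_1\le2\cdot8^{-j}/n,\qquad d\le7n+(2^j-1)\varepsilon n.$$

This holds for the cold start. If it holds for run $j$, then

$$\frac{\kappa r_1}{2\rho_j}\le2^j\varepsilon n\le\varepsilon^{2/3}n.\tag{16}$$

Theorem 2(i) gives the next bound on $d$. In particular, all dual iterates stay within $9n$ of $W^\star$. Theorem 2(ii) gives

$$K_jr_{K_j}\le27\rho_jn+7\kappa r_1\le\frac{27\cdot4^{-j}}{\varepsilon\sqrt n}+\frac{14\cdot2^{-j}}{\sqrt n}\le\frac{41\cdot4^{-j}}{\varepsilon\sqrt n}.$$

Thus $r_{K_j}\le2\cdot8^{-j-1}/n$. Lowering the stepsize does not increase the residual, which completes the induction.

**Accuracy.** The last iterate $X$ has residual $r\le2\varepsilon/n$, and its dual iterate has norm at most $16n$. Theorem 2(iii) and (16) give

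$$f(X)\le f(X^\star)+34\varepsilon.\tag{17}$$

Each marginal of $X$ has $\ell_1$ error at most $n\|PX-B\|\le2\varepsilon$.

Let $X'$ be the matrix after scaling down rows and columns. It has mass at least $1-4\varepsilon$. Since $0\le X'\le X$, it is a convex combination of matrices obtained from $X$ by setting entries to zero. Hence $h(X')\le h(X)$.

The completion $\hat X-X'$ is nonnegative and has mass at most $4\varepsilon$. The entries of $C$, and those of any subgradient of $h$ at $\hat X\in\Pi$, are at most one. Consequently,

$$\langle C,\hat X\rangle+h(\hat X)\le\langle C,X'\rangle+h(X')+8\varepsilon\le f(X)+8\varepsilon.$$

By (15) and (17), this is at most $\mathrm{OPT}+44\varepsilon$. This argument holds for every outcome of the perturbation.

**Resources.** Suppose that (5) holds. In every run,

$$\frac{r_1}{\rho_j\sigma}\le2L\sqrt n,\qquad\frac{3\alpha}\sigma=3nL.$$

By Theorem 1, our choice $s=O(n\log^2n+\nu)$ satisfies the hypothesis of Theorem 4. The first iterate of a run is either zero or covered by the bound for the previous run.

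From $d\le9n$ and (16), we get $\Theta=O(n\varepsilon^{2/3})$. Each of the $O(\log(1/\varepsilon))$ runs therefore makes

$$\tilde O\!\left(n\varepsilon^{-2/3}+\frac{n\varepsilon^{4/3}}{\sigma^2}\right)=\tilde O(n\varepsilon^{-2/3})$$

scans. The total number of steps is $\sum_jK_j=O(\sqrt n\,\varepsilon^{-4/3})$, and rounding takes $\tilde O(s)$ time. Theorem 4 and Lemma 2 complete the proof. ∎

*Proof of Corollary 1.* Here $\kappa=1/\varepsilon$, $r_1\le2/n$ and $d\le7n$. Theorem 2(ii) gives $Kr_K\le21+14/(\varepsilon n)\le35$, so $r_K\le2\varepsilon/n$. Since $\varepsilon\ge n^{-1/2}$,

$$\frac{\kappa r_1}{2\rho}\le\frac1\varepsilon\le\varepsilon^{2/3}n,\qquad\frac{r_1}{\rho\sigma}\le2L\sqrt n.$$

The accuracy and resource arguments above now apply, with $O(n/\varepsilon)$ steps. ∎

*Proof of Corollary 2.* Split each atom of mass $p_i>0$ into $\lceil np_i\rceil$ equal atoms with the same costs, and do likewise for $q$. Each side now has at most $2n$ atoms of positive mass, each of mass at most $1/n$. Pad both sides to exactly $2n$ atoms, using zero masses and zero costs. The new instance satisfies Assumption 1 and has the same optimal value. Apply Theorem 5 with $\varepsilon/44$, and merge the copies in the resulting sparse plan. ∎
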